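# A Short Proof of the Hierarchy Theorem for Computing Stable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Eliyahu (1996) arranged the finite propositional knowledge bases (normal logic programs) into classes $\Omega_1,\Omega_2,\ldots$, the first of which consists of the stratified ones. She proved that a member of $\Omega_j$ of length $l$ over $n$ atoms has at most $j$ stable models, and that they can be listed in time $O(lnj)$. We give a short proof, based on one observation: a stable model can be recovered from the set of rules that it blocks through an atom in the strongly connected component of the rule's head. The number of such sets of rules is at most $j$, can be exponentially smaller, and replaces $j$ in both bounds. We also prove that the class of a knowledge base can be identified in polynomial time, with its index written as a power of two.

## 1. Introduction

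Stable models (Gelfond & Lifschitz, 1988) give a meaning to negation in logic programs, and the problem of finding them reappears in truth maintenance and in default and autoepistemic logic. The problem is NP-hard in general (Marek & Truszczyński, 1991) but easy for stratified programs. Ben-Eliyahu (1996) bounded its cost in terms of how far a program is from being stratified.

Throughout, a *knowledge base* is a finite, nonempty set of rules

$$C \longleftarrow A_1,\ldots,A_g,\ not\ B_1,\ldots,not\ B_h \tag{1}$$

over propositional atoms. We write $n$ for its number of atoms and $l$ for its length, that is, the number of occurrences of atoms in it. Ben-Eliyahu's classes $\Omega_j$, recalled in Definition 4.4, satisfy the following.

**Hierarchy Theorem**

1. *A knowledge base is in $\Omega_1$ iff it is stratified.*
2. *A knowledge base in $\Omega_j$ has at most $j$ stable models, and they can be listed in time $O(lnj)$.*
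3. *Each knowledge base lies in exactly one class $\Omega_j$. The index $j$, written as $2^e$, can be computed in polynomial time.*

The original statement does not say how $j$ is to be written. A compact notation is necessary, because $j$ may have exponentially many digits (Example 4.8).

The substance of the theorem is part 2. The original proof develops two algorithms, one that guesses atoms and one that guesses rules. It runs them on the components of the dependency graph and merges the resulting sets of partial models. We make a single guess for the whole knowledge base, after which the model is obtained by iterating one operator. The work of the two algorithms is done by the remark that the image of a function is no larger than its domain and no larger than its codomain.

Section 2 fixes notation. Section 3 proves two lemmas, and Section 4 derives the theorem from them. Section 5 credits the ideas we use and compares the proof with earlier ones, and Section 6 concludes.

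## 2. Preliminary Definitions

Fix a knowledge base $\Pi$. In rule (1), $C$ is the *head*, the $A$s are the *positive atoms*, and the $B$s are the *negated atoms*. A set of atoms *blocks* a rule if it contains one of the rule's negated atoms.

For $R\subseteq\Pi$, let $L(R)$ be the set of atoms derivable from $R$ once all negative literals are erased. This is the least model of the resulting Horn rules. A set of atoms $M$ is a *stable model* of $\Pi$ if

$$M=L(\{r\in\Pi : M \text{ does not block } r\}).$$

We call $\Pi$ *stratified* if the atoms can be given integer levels so that, in each rule, the level of the head is at least that of every positive atom and greater than that of every negated atom.

The *dependency graph* has an edge to the head of each rule from each of the rule's positive and negated atoms. Its strongly connected components are called *components*. Number them $s_1,\ldots,s_d$ so that no edge leads to an earlier component. Let $\Pi_s$ be the set of rules with head in component $s$.

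A negated atom of a rule is *internal* to that rule if it lies in the component of the head. Otherwise it is *external*, and lies in a strictly earlier component. For a set of atoms $X$, put

$$
\begin{aligned}
\mathrm{In}(X)&=\{r\in\Pi : X\text{ contains an internal negated atom of } r\},\\
\mathrm{Ex}(X)&=\{r\in\Pi : X\text{ contains an external negated atom of } r\}.
\end{aligned}
$$

Thus $X$ blocks exactly the rules in $\mathrm{In}(X)\cup\mathrm{Ex}(X)$. We call the sets $\mathrm{In}(X)$ *patterns*, and write $p_\Pi$ for the number of distinct patterns.

**Example 2.1** Let $\Pi_0$ consist of the rules

$$
\begin{aligned}
r_1:&& tea&\longleftarrow not\ coffee\\
r_2:&& coffee&\longleftarrow not\ tea\\
r_3:&& sleepy&\longleftarrow not\ coffee.
\end{aligned}
$$

Its components are $\{tea,coffee\}$ and $\{sleepy\}$. We have $\mathrm{In}(\{coffee\})=\{r_1\}$ and $\mathrm{Ex}(\{coffee\})=\{r_3\}$. The patterns are the four subsets of $\{r_1,r_2\}$.

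Running times refer to a random-access machine. The only results we import are two standard routines, each taking time $O(l)$. One finds and orders the components (Tarjan, 1972). The other computes $L(R)$ by forward chaining, keeping for each rule a count of its positive atoms not yet derived (Dowling & Gallier, 1984).

## 3. Two Lemmas on Patterns

### 3.1 Recovering a Model from Its Pattern

For $D\subseteq\Pi$, define an operator on sets of atoms by

$$\Gamma_D(X)=L\big(\Pi\setminus(D\cup\mathrm{Ex}(X))\big).$$

In this notation, the definition of a stable model reads

$$M\text{ is stable}\iff M=\Gamma_{\mathrm{In}(M)}(M). \tag{2}$$

**Lemma 3.1** *For every $D\subseteq\Pi$, the operator $\Gamma_D$ has exactly one fixed point, namely the $d$-th iterate $M_D=\Gamma_D^{\,d}(\emptyset)$.*

**Proof:** Let $U_i=s_1\cup\cdots\cup s_i$, and suppose that $X$ and $Y$ agree on $U_{i-1}$. A rule with head in $U_i$ has its external negated atoms in $U_{i-1}$, so it is in $\mathrm{Ex}(X)$ iff it is in $\mathrm{Ex}(Y)$. It has its positive atoms in $U_i$, so only such rules are needed to derive atoms of $U_i$. Hence $\Gamma_D(X)$ and $\Gamma_D(Y)$ agree on $U_i$.

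Any two sets agree on $U_0=\emptyset$, and $U_d$ contains every atom. Therefore $\Gamma_D^{\,d}$ is constant, with value $M_D$. Every fixed point $X$ satisfies $X=\Gamma_D^{\,d}(X)=M_D$, and $M_D$ is a fixed point because $\Gamma_D(M_D)=\Gamma_D^{\,d}(\Gamma_D(\emptyset))=M_D$. □

### 3.2 Counting the Patterns

For a component $s$, let $c_s$ be the number of rules of $\Pi_s$ that have an internal negated atom. Let $k_s$ be the number of atoms that occur as internal negated atoms of these rules. As in Ben-Eliyahu (1996), set

$$v_s=\min(2^{k_s},2^{c_s}).$$

**Lemma 3.2** $p_\Pi\le\prod_s v_s$.

**Proof:** The set $\mathrm{In}(X)\cap\Pi_s$ depends only on which of the $k_s$ atoms belong to $X$, and it is a subset of the $c_s$ rules. So it takes at most $v_s$ values as $X$ varies. These sets, one for each component, determine $\mathrm{In}(X)$. □

## 4. The Hierarchy of Tractable Subsets

Algorithm PATTERNS (Figure 1) lists the patterns and tries each of them.

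---

PATTERNS($\Pi$)

1. Set $\mathcal D:=\{\emptyset\}$. For each atom $a$ in turn, set
   $$\mathcal D:=\mathcal D\cup\{D\cup\mathrm{In}(\{a\}) : D\in\mathcal D\}.$$
2. For each $D\in\mathcal D$, compute $M_D=\Gamma_D^{\,d}(\emptyset)$, and output $M_D$ if $\mathrm{In}(M_D)=D$.

---

Figure 1: Algorithm PATTERNS

**Example 4.1** For $\Pi_0$ we have $d=2$, and step 2 runs as follows.

| $D$ | $\Gamma_D(\emptyset)$ | $M_D$ | $\mathrm{In}(M_D)$ | Output? |
|---|---|---|---|---|
| $\emptyset$ | $\{tea,coffee,sleepy\}$ | $\{tea,coffee\}$ | $\{r_1,r_2\}$ | no |
| $\{r_1\}$ | $\{coffee,sleepy\}$ | $\{coffee\}$ | $\{r_1\}$ | yes |
| $\{r_2\}$ | $\{tea,sleepy\}$ | $\{tea,sleepy\}$ | $\{r_2\}$ | yes |
| $\{r_1,r_2\}$ | $\{sleepy\}$ | $\{sleepy\}$ | $\emptyset$ | no |

**Theorem 4.2** *A knowledge base $\Pi$ has at most $p_\Pi$ stable models. Algorithm PATTERNS lists them, without repetition, in time $O(ln\,p_\Pi)$.*

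**Proof:** We have $\mathrm{In}(X\cup\{a\})=\mathrm{In}(X)\cup\mathrm{In}(\{a\})$. So once step 1 has processed a set $A$ of atoms, $\mathcal D=\{\mathrm{In}(X):X\subseteq A\}$. Thus $\mathcal D$ never has more than $p_\Pi$ members, and it ends as the set of all patterns.

By (2) and Lemma 3.1, $M$ is stable iff $M=M_{\mathrm{In}(M)}$, that is, iff step 2 outputs $M$ when $D=\mathrm{In}(M)$. The test in step 2 prevents any other $D$ from producing $M$ as output. This proves correctness and the bound on the number of models.

Store patterns as bit strings of length $|\Pi|\le l$, in a binary trie to discard duplicates. Each of the $n$ rounds of step 1 then takes time $O(l\,p_\Pi)$. For each pattern, step 2 evaluates $\Gamma_D$ at most $n$ times and $\mathrm{In}$ once, and each evaluation takes time $O(l)$. □

We now recall the hierarchy. A *child* of a component $s$ is another component with an edge into $s$. A *sink* is a component that is a child of none. With empty products equal to 1, let

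$$t_s=v_s\prod_{u\text{ child of }s}t_u,\qquad\quad t_\Pi=\prod_{s\text{ sink}}t_s. \tag{3}$$

Expanding (3) expresses $t_\Pi$ as a product of factors $v_s\ge1$. Every component contributes at least one factor, since it is a sink or has a path to one. This gives the following.

**Observation 4.3** *We have $\prod_s v_s\le t_\Pi$. Moreover, $t_\Pi=1$ iff $v_s=1$ for all $s$.*

**Definition 4.4** (Ben-Eliyahu, 1996) *$\Omega_j$ is the class of knowledge bases $\Pi$ with $t_\Pi=j$.*

Part 2 of the Hierarchy Theorem is now immediate.

**Theorem 4.5** *A knowledge base $\Pi\in\Omega_j$ has at most $j$ stable models, and they can be listed in time $O(lnj)$.*

**Proof:** Lemma 3.2 and Observation 4.3 give $p_\Pi\le j$. Apply Theorem 4.2. □

Parts 1 and 3 concern only the definition of the classes.

**Theorem 4.6** *A knowledge base is in $\Omega_1$ iff it is stratified. Each knowledge base lies in exactly one class $\Omega_j$, and $j=2^e$ for an integer $e$ computable in polynomial time.*

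**Proof:** By Observation 4.3, $t_\Pi=1$ iff no rule has an internal negated atom. In that case, giving level $i$ to the atoms of $s_i$ stratifies $\Pi$. Conversely, the levels of a stratification do not decrease along edges, so they are constant on each component, and no negated atom can be internal.

The unique class containing $\Pi$ is $\Omega_{t_\Pi}$. Taking binary logarithms in (3) gives

$$e_s=\min(k_s,c_s)+\sum_{u\text{ child of }s}e_u,\qquad\quad e=\sum_{s\text{ sink}}e_s.$$

Since $e_{s_i}\le n+e_{s_1}+\cdots+e_{s_{i-1}}$, induction gives $e_{s_i}\le n2^{i-1}$. So, after counting $k_s$ and $c_s$, we obtain $e$ by $O(l)$ additions of $O(n)$-bit integers. □

This completes the proof of the Hierarchy Theorem. Two examples supplement it. The first shows that Theorem 4.2 can be exponentially sharper than Theorem 4.5.

**Example 4.7** For $n\ge2$, take atoms $a_1,\ldots,a_n$ and rules $r_1,\ldots,r_n$, where $r_i$ has head $a_i$ and its body consists of the literals $not\ a_h$ for all $h\ne i$. The stable models are the $n$ singletons. There is one component, with $k_s=c_s=n$, so $t_\Pi=2^n$. The only patterns are $\emptyset$, $\Pi$, and the sets $\Pi\setminus\{r_i\}$, so $p_\Pi=n+2$.

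The second example explains why the index is written as a power.

**Example 4.8** Take the rule $a_0\longleftarrow not\ a_0$ and, for $i=1,\ldots,m$, the rules

$$b_i\longleftarrow a_{i-1},\qquad\quad a_i\longleftarrow a_{i-1},b_i.$$

Then $t_{\{a_0\}}=2$ and $t_{\{a_i\}}=t_{\{a_{i-1}\}}^2$. The length is $5m+2$, but $t_\Pi=2^{2^m}$ has $2^m+1$ binary digits, so it cannot be written out in polynomial time.

If an index in ordinary binary notation is wanted, one can classify knowledge bases by $w_\Pi=\prod_s v_s$, which is at most $2^n$. All three parts of the theorem hold for that hierarchy too, since $p_\Pi\le w_\Pi$, and $w_\Pi=1$ iff $t_\Pi=1$.

## 5. Related Work

The hierarchy and the theorem are due to Ben-Eliyahu (1996), as is the insight that only negation inside a component is costly. Her proof verifies two enumeration algorithms separately, one for the bound $2^{k_s}$ and one for $2^{c_s}$, using a characterization of stable models by proofs. A third algorithm rewrites the rules of each component under each model of its children, and merges partial models by consistent Cartesian products. One induction establishes its correctness and a nested induction bounds its running time. None of these steps is needed here.

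The closest later work that we know is on parameterized algorithms. Gottlob, Scarcello, and Sideri (2002) compute stable models with the help of a feedback vertex set of the dependency graph. Fichte and Szeider (2015) develop this idea into a theory of *backdoors*. They also study the number $\log_2 w_\Pi$, which they call the level of stratifiability, so the use of $w_\Pi$ in place of $t_\Pi$ is not new.

Backdoors give the shortest earlier route to Theorem 4.5 that we know. It has four steps.

1. Choose in each component either the $k_s$ atoms or the heads of the $c_s$ rules. Check that every truth assignment to the chosen atoms reduces $\Pi$ to a stratified program.
2. Prove that each stable model of $\Pi$ arises from a stable model of a reduced program (Lemma 3.2 in the arXiv version of Fichte and Szeider's paper).
3. Invoke the theorem that a stratified program has a unique stable model, and an algorithm for finding it.
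4. Test each candidate for stability.

Our proof has no choice between atoms and rules. It needs no counterpart of the second step, because (2) is the definition of stability. The third step is replaced by Lemma 3.1, which is proved in full, and the fourth by the comparison $\mathrm{In}(M_D)=D$.

Both routes meet the time bound of the theorem, and neither of their own bounds dominates the other. With linear-time evaluation of stratified programs, the backdoor route takes time $O(l\,w_\Pi)$, which is better than ours when $p_\Pi$ is close to $w_\Pi$. In Example 4.7, however, it examines at least $2^{n-1}$ assignments for any valid choice of atoms: if two atoms are left unchosen, the all-false assignment leaves a negative cycle between them. Trinh, Benhamou, Soliman, and Fages (2025) bound the number of stable models by $2^{|U|}$, where $U$ meets every cycle with an even number of negative edges. That bound is also at least $2^{n-1}$ in Example 4.7.

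The ingredients of our proof have precedents. Lemma 3.1 is in substance the uniqueness theorem for stratified programs (Apt, Blair, & Walker, 1988; Gelfond & Lifschitz, 1988). We prove it by a contraction argument of the kind used by Fitting (1994). Its remark about derivations is the Horn case of splitting (Lifschitz & Turner, 1994).

Patterns are an instance of the unions of neighborhoods counted by boolean-width (Bui-Xuan, Telle, & Vatshelle, 2011), and of the precisely satisfiable sets of clauses of Sæther, Telle, and Vatshelle (2014). Listing the unions of a family of sets, as in step 1 of our algorithm, is standard; see Mary and Strozecki (2015). Our contribution is to apply this count to internal negation and to combine it with (2). We have not found this argument, or Theorem 4.2, in the literature.

## 6. Conclusion

The Hierarchy Theorem rests on two facts: a pattern determines at most one stable model, and a component $s$ contributes a factor of at most $\min(2^{k_s},2^{c_s})$ to the number of patterns. The resulting two-step algorithm meets the original bounds on every finite propositional knowledge base. It never consults $k_s$, $c_s$, or $t_\Pi$, which enter only as estimates of the number of patterns.
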